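\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\numberwithin{equation}{section}
\newcommand{\bbn}{\mathbb{N}}
\newcommand{\bbz}{\mathbb{Z}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\bbc}{\mathbb{C}}
\newcommand{\bbe}{\mathbb{E}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\caln}{\mathcal{N}}
\newcommand{\calo}{\mathcal{O}}
\newcommand{\bi}{\boldsymbol{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\limd}{\stackrel{d}{\rightarrow}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\halmos}{\quad\hfill $\Box$}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
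\newtheorem{Assumption}{Assumption}
\newtheorem*{Proof}{Proof}

\title{Least squares estimation of causal CARMA random fields:\\ an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Kl\"uppelberg and Pham that the variogram-based weighted least squares (WLS) estimator of a causal CARMA random field is strongly consistent and asymptotically normal. Space is tiled by cubes, and each increment of the field is replaced by the part generated inside its own cube. This turns the empirical variogram into a sum of i.i.d.\ random variables. A single variance inequality controls the replacement error and the edge effects, and it also yields almost sure convergence. Neither an ergodic theorem nor a central limit theorem for dependent variables is needed, and four moments of the noise suffice.
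\end{abstract}

\section{Introduction}

Causal CARMA random fields were introduced by \citet{Pham} as a spatial version of continuous-time autoregressive moving average processes. They are moving averages
\begin{equation}\label{model}
Y(t)=\int_{\bbr^d} g(t-u)\,\Lambda(\dd u),\quad t\in\bbr^d,
\end{equation}
of a homogeneous L\'evy basis $\Lambda$, with a kernel $g$ built from matrix exponentials. Given data on $L_N=\{\Delta,\dots,N\Delta\}^d$, \citet{KP} estimate the parameters of $g$ by matching the variogram $\psi(t)=\var[Y(t)-Y(0)]$ with its sample version at finitely many lags. Their main result, Theorem~4.1 in \cite{KP}, states that the resulting WLS estimator is strongly consistent and asymptotically normal at rate $N^{d/2}$. The purpose of this article is to prove that theorem from first principles.

The proof in \cite{KP} imports a strong law and a central limit theorem for sample autocovariances, transfers them to the variogram, and then applies the least squares theory of \citet{Lahiri}. The central limit theorem is Theorem~3.8 of \citet{Berger}, which extends work of \citet{Cohen} for $d=1$. It is obtained by truncating the kernel, applying the theorem of \citet{Heinrich} on $m$-dependent random fields, and removing the truncation. The general theorem of \citet{EVW} on functionals of i.i.d.\ fields offers another route, but it also rests on \cite{Heinrich}. Recently, \citet{Bardi} have treated a WLS variogram estimator for mixed moving average fields by means of a pointwise ergodic theorem, the weak dependence theory of \citet{Curato}, and again \cite{Lahiri}. Their central limit theorem assumes more than four moments.

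Truncating the kernel leaves a field which is still dependent. A further argument is therefore required, classically a second approximation in which large blocks are separated by corridors. We reach independence in one step. We tile $\bbr^d$ by adjacent cubes of side $M\Delta$ and integrate the kernel of the increment $Y(s+t)-Y(s)$ only over the cube containing $s$. The sums of squared increments over the individual cubes are then exactly i.i.d., and the normalized error has variance $\calo(1/M)$, the ratio of surface to volume. This bound comes from Lemma~\ref{lemvar}, which is the only probabilistic estimate in the paper. The same lemma disposes of the edge effects. Since we work with squared increments, which are non-negative, it gives the strong law as well.

Several ingredients have precedents. Comparing adjacent blocks with independent ones, and letting first the sample and then the block grow, is the scheme of \citet{Newman} for associated fields. The closest construction to ours is in Section~3.1 of \citet{BK}, where blocks are decoupled for the purpose of strong approximation by resampling the noise outside each block, also at a cost of surface order. Their error bound uses moment and maximal inequalities under functional dependence. Here the outside noise can simply be deleted, and the error is a product of two stochastic integrals. The strong law follows by the classical subsequence method for non-negative variables (cf.\ \citet{Etemadi}), and the passage from the variogram to the parameters is the usual minimum distance argument (cf.\ \cite{Lahiri} and \citet{Newey}). Both are carried out in full. The theorems in \cite{Berger,EVW} cover more general fields and sampling domains, which we do not consider.

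The article has three further sections. Section~\ref{secprelim} contains the model and the variance inequality. The empirical variogram is treated in Section~\ref{secvario}, and the theorem on the WLS estimator is stated and proved in Section~\ref{secest}.

As for notation, $\|\cdot\|$ is the Euclidean norm or the associated operator norm, $\|X\|_2=(\bbe X^2)^{1/2}$ for a random variable $X$, and $|D|$ is the cardinality of a set $D$. We write $\bone_D$ for the indicator function, $\bi$ for the imaginary unit and $^\top$ for transposition without conjugation. The constant $C$ may change from line to line. It never depends on lattice points, on summation sets, or on the integers $n$, $M$ and $N$.

\section{Preliminaries}\label{secprelim}

We begin with the model. Let $\Lambda$ be a homogeneous L\'evy basis on $\bbr^d$ and $\kappa_k:=\bbe[\Lambda([0,1]^d)^k]$.

\begin{Definition}\label{defcarma}
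For integers $0\le q<p$, let $H$ be the open convex set of all
\[
\theta=(b_0,\dots,b_q,\lambda_{11},\dots,\lambda_{1p},\lambda_{21},\dots,\lambda_{dp})\in\bbc^{q+1+dp}
\]
such that every $\lambda_{ik}$ has strictly negative real part. For $\theta\in H$ put $b=(b_0,\dots,b_q,0,\dots,0)^\top\in\bbc^p$, let $A_i$ be the companion matrix of $\prod_{k=1}^p(z-\lambda_{ik})$, and set
\[
g_\theta(u):=b^\top\ee^{A_1u_1}\cdots\ee^{A_du_d}(0,\dots,0,1)^\top\,\bone_{[0,\infty)^d}(u),\quad u\in\bbr^d.
\]
We call $\theta$ \emph{admissible} if $b,A_1,\dots,A_d$ are real. If in addition $b_q\neq0$, the field \eqref{model} with $g=g_\theta$ is the \emph{causal CARMA$(p,q)$ random field} with parameter $\theta$.
\halmos
\end{Definition}

We work under the conditions of Theorem~4.1 in \cite{KP}:

\begin{Assumption}\label{assump}~
\begin{itemize}
\item The noise satisfies $\kappa_1=0$ and $\kappa_4<\infty$.
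\item At the true parameter, none of $A_1,\dots,A_d$ has a multiple eigenvalue.\halmos
\end{itemize}
\end{Assumption}

From the integration theory of \citet{Rajput} we need only the following. For bounded integrable $f\colon\bbr^d\to\bbr$, the integral $I(f):=\int f\,\dd\Lambda$ exists, is linear in $f$, and satisfies
\[
\bbe\,\ee^{\bi I(f)}=\exp\int_{\bbr^d}\zeta(f(u))\,\dd u,
\]
where $\zeta$ is the characteristic exponent of $\Lambda([0,1]^d)$. In particular, families of integrals over disjoint sets are independent, and joint laws do not change when all integrands are shifted by the same vector.

Under Assumption~\ref{assump}, $\zeta$ is four times continuously differentiable. Taking $f=\sum_k x_kf_k$ and differentiating the exponent at $x=0$ shows that the integrals have mean zero, covariances $\kappa_2\int f_1f_2$ and fourth joint cumulants $(\kappa_4-3\kappa_2^2)\int f_1f_2f_3f_4$. This is the well-known formula (cf.\ Proposition~6.1 in \cite{Berger})
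\begin{equation}\label{fourth}
\begin{aligned}
\cov[I(f_1)I(f_2),I(f_3)I(f_4)]&=(\kappa_4-3\kappa_2^2)\int f_1f_2f_3f_4\\
&\quad+\kappa_2^2\int f_1f_3\int f_2f_4+\kappa_2^2\int f_1f_4\int f_2f_3.
\end{aligned}
\end{equation}
We also see that the variogram belonging to an admissible $\theta$ is
\begin{equation}\label{vario}
\psi_\theta(t)=\kappa_2\int_{\bbr^d}\big(g_\theta(u+t)-g_\theta(u)\big)^2\,\dd u,
\end{equation}
and we use this equation to define $\psi_\theta$ for all $\theta\in H$. The first lemma contains all that we need to know about the kernel.

\begin{Lemma}\label{lemkernel}
Every point of $H$ has a neighborhood on which $|g_\theta(u)|\le C\ee^{-2c\|u\|}$ for all $u\in\bbr^d$, with constants $c,C>0$. For every $t\in\bbr^d$, the mapping $\theta\mapsto\psi_\theta(t)$ is holomorphic on $H$.
\end{Lemma}

\begin{Proof}
At the given point, $\ee^{A_ix}\to0$ as $x\to\infty$, so there is an $x_0>0$ with $\|\ee^{A_ix_0}\|<1/2$ for all $i$. By continuity this persists on a compact neighborhood. There we have $\|\ee^{A_ix}\|\le C2^{-x/x_0}$ for all $x\ge0$, which gives the bound. Hence the integrand in \eqref{vario}, which is holomorphic in $\theta$, locally has an integrable majorant, and the integral is holomorphic.
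\halmos
\end{Proof}

The second lemma is our main tool.

\begin{Lemma}\label{lemvar}
Suppose that $\kappa_1=0$ and $\kappa_4<\infty$, and let $\rho(u)=\ee^{-c\|u\|}$ with $c>0$. For $s\in\Delta\bbz^d$ let $P_s=I(f_s)I(h_s)$, where
\[
|f_s(u)|\le a_s\,\rho(s-u)\quad\text{and}\quad|h_s(u)|\le\rho(s-u),\quad u\in\bbr^d,
\]
with numbers $a_s\ge0$. Then for all $s,t\in\Delta\bbz^d$ and all finite $D\subset\Delta\bbz^d$,
\[
|\cov[P_s,P_t]|\le Ca_sa_t\,\rho(s-t)^{1/2}\quad\text{and}\quad\var\Big[\sum_{s\in D}P_s\Big]\le C\sum_{s\in D}a_s^2,
\]
where $C$ depends only on $c,d,\Delta,\kappa_2$ and $\kappa_4$.
\end{Lemma}

\begin{Proof}
The product $\rho(s-u)\rho(t-u)$ is bounded by both $\rho(s-t)$ and $\rho(s-u)$, and thus by their geometric mean. Therefore
\[
J:=\int_{\bbr^d}\rho(s-u)\rho(t-u)\,\dd u\le C\rho(s-t)^{1/2}.
\]
Equation~\eqref{fourth} and $\rho\le1$ give $|\cov[P_s,P_t]|\le Ca_sa_t(J+J^2)$, which implies the first claim. For the second, sum over $s,t\in D$ and use $2a_sa_t\le a_s^2+a_t^2$ and $\sum_{l\in\Delta\bbz^d}\rho(l)^{1/2}<\infty$.
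\halmos
\end{Proof}

\section{Limit theorems for the empirical variogram}\label{secvario}

For a lag $t\in\Delta\bbz^d$ let $B_{N,t}:=\{s\in L_N\colon s+t\in L_N\}$. These sets increase with $N$, and for large $N$ we have $|B_{N,t}|=\prod_{i=1}^d(N-|t_i|/\Delta)\sim N^d$. The empirical variogram is
\[
\psi_N^*(t):=\frac{1}{|B_{N,t}|}\sum_{s\in B_{N,t}}\big(Y(s+t)-Y(s)\big)^2.
\]
We fix lags $t^{(1)},\dots,t^{(K)}\in\Delta\bbz^d$, put $t^{(0)}=0$, and write $\gamma(t)=\cov[Y(t),Y(0)]$. The following statement is Theorem~3.1 of \cite{KP}.

\begin{Theorem}\label{thmvario}
Let $Y$ be a causal CARMA$(p,q)$ random field which satisfies Assumption~\ref{assump}. Then, as $N\to\infty$, we have $\psi_N^*(t^{(j)})\to\psi(t^{(j)})$ almost surely for every $j$, and
\[
N^{d/2}\big(\psi_N^*(t^{(j)})-\psi(t^{(j)})\big)_{j=1,\dots,K}\limd\caln(0,FVF^\top).
\]
Here $F$ is the matrix of the linear map $(x_0,\dots,x_K)\mapsto2(x_0-x_1,\dots,x_0-x_K)$, and $V=(v_{i,j})_{i,j=0,\dots,K}$ has the entries
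\begin{align*}
v_{i,j}=\sum_{l\in\Delta\bbz^d}\Big(&(\kappa_4-3\kappa_2^2)\int_{\bbr^d}g(u)g(u+t^{(i)})g(u+l)g(u+l+t^{(j)})\,\dd u\\
&+\gamma(l)\gamma(l+t^{(i)}-t^{(j)})+\gamma(l+t^{(i)})\gamma(l-t^{(j)})\Big).
\end{align*}
\end{Theorem}

\begin{Proof}
By Lemma~\ref{lemkernel} we can choose $\rho(u)=\ee^{-c\|u\|}$ with $|g|\le C\rho^2$. The increments of $Y$ are then of the form
\begin{equation}\label{incr}
X_j(s):=Y(s+t^{(j)})-Y(s)=I(f_{j,s})\quad\text{with}\quad|f_{j,s}(u)|\le C\rho(s-u)^2.
\end{equation}
For finite $D\subset\Delta\bbz^d$ put $S_j(D):=\sum_{s\in D}\big(X_j(s)^2-\bbe[X_j(s)^2]\big)$. The definition of $\psi_N^*$ and Lemma~\ref{lemvar} give
\begin{equation}\label{volume}
\psi_N^*(t^{(j)})-\psi(t^{(j)})=\frac{S_j(B_{N,t^{(j)}})}{|B_{N,t^{(j)}}|}\quad\text{and}\quad\|S_j(D)\|_2^2\le C|D|.
\end{equation}

\emph{Strong consistency.} Let $t=t^{(j)}$. By \eqref{volume}, $\|\psi_N^*(t)-\psi(t)\|_2^2=\calo(N^{-d})$. This is summable along $N=n^2$, so $\psi_{n^2}^*(t)\to\psi(t)$ almost surely. The sum of squares $|B_{N,t}|\psi_N^*(t)$ is non-decreasing in $N$, whence
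\[
\frac{|B_{n^2,t}|}{|B_{(n+1)^2,t}|}\,\psi_{n^2}^*(t)\le\psi_N^*(t)\le\frac{|B_{(n+1)^2,t}|}{|B_{n^2,t}|}\,\psi_{(n+1)^2}^*(t),\quad n^2\le N\le(n+1)^2.
\]
Both fractions tend to one, and the first assertion follows.

\emph{Independent cubes.} Fix $\alpha\in\bbr^K$ and set $S:=\sum_j\alpha_jS_j$. For $M\in\bbn$, tile $\bbr^d$ by the cubes $M\Delta(k+(0,1]^d)$, $k\in\bbz^d$, and let $Q(s)$ be the cube containing $s$. Define $\tilde S$ in the same way as $S$, with $X_j(s)$ replaced throughout by
\[
\tilde X_j(s):=I(f_{j,s}\bone_{Q(s)}).
\]
The cubes are disjoint translates of each other. Hence $\tilde S(L_{nM})$ is a sum of $n^d$ independent copies of the centered variable $\tilde S(L_M)$, and the classical central limit theorem gives
\begin{equation}\label{iid}
(nM)^{-d/2}\tilde S(L_{nM})\limd\caln(0,\tau_M^2)\quad\text{as }n\to\infty,\qquad\tau_M:=M^{-d/2}\|\tilde S(L_M)\|_2.
\end{equation}
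The replacement error factorizes:
\[
X_j(s)^2-\tilde X_j(s)^2=I\big(f_{j,s}\bone_{Q(s)^c}\big)\,I\big(f_{j,s}+f_{j,s}\bone_{Q(s)}\big).
\]
Let $\delta(s)\in\{0,\Delta,2\Delta,\dots\}$ be the distance from $s$ to the boundary of $Q(s)$. By \eqref{incr}, the first integrand is bounded by $C\ee^{-c\delta(s)}\rho(s-u)$ and the second by $C\rho(s-u)$. In each cube, $\delta$ takes any given value at no more than $2dM^{d-1}$ lattice points. Lemma~\ref{lemvar}, applied for each $j$, thus yields
\begin{equation}\label{surface}
\|S(L_{nM})-\tilde S(L_{nM})\|_2^2\le C\sum_{s\in L_{nM}}\ee^{-2c\delta(s)}\le C\,\frac{(nM)^d}{M},\quad n,M\in\bbn.
\end{equation}

\emph{Asymptotic normality.} Let $Z_N:=N^{d/2}\sum_j\alpha_j(\psi_N^*(t^{(j)})-\psi(t^{(j)}))$. Keep $M$ fixed and take $n=\lfloor N/M\rfloor$. The sets $B_{N,t^{(j)}}$ and $L_{nM}$ arise from $L_N$ by removing $o(N^d)$ points. By \eqref{volume}, both $Z_N$ and $(nM)^{-d/2}S(L_{nM})$ therefore differ from $N^{-d/2}S(L_N)$ by $o(1)$ in $L^2$. Combining this with \eqref{iid}, \eqref{surface} and $|\ee^{\bi x}-\ee^{\bi y}|\le|x-y|$, we obtain
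\begin{equation}\label{charf}
\limsup_{N\to\infty}\big|\bbe\,\ee^{\bi Z_N}-\ee^{-\tau_M^2/2}\big|\le CM^{-1/2}.
\end{equation}
Now let $M\to\infty$. The matrices $\Gamma(l):=(\cov[X_i(0)^2,X_j(l)^2])_{i,j=1,\dots,K}$ are absolutely summable over $l\in\Delta\bbz^d$ by Lemma~\ref{lemvar}; we call their sum $\Gamma$. By stationarity and dominated convergence,
\[
M^{-d}\|S(L_M)\|_2^2=\sum_{l\in\Delta\bbz^d}\frac{|B_{M,l}|}{M^d}\,\alpha^\top\Gamma(l)\alpha\longrightarrow\alpha^\top\Gamma\alpha.
\]
By \eqref{surface} with $n=1$, $\tau_M^2$ has the same limit. So \eqref{charf} shows that $\bbe\,\ee^{\bi Z_N}\to\ee^{-\alpha^\top\Gamma\alpha/2}$ for every $\alpha$, which is convergence to $\caln(0,\Gamma)$.

It remains to write $\Gamma$ in the stated form. With $R_j(s):=Y(s)Y(s+t^{(j)})$, Equation~\eqref{fourth} gives $\sum_l\cov[R_i(0),R_j(l)]=v_{i,j}$, after replacing $l$ by $-l$ in the two terms involving $\gamma$. This sum converges absolutely and is not affected by lattice shifts of $R_i$ or $R_j$. Since $X_j(s)^2=R_0(s+t^{(j)})+R_0(s)-2R_j(s)$, we conclude that
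\[
\Gamma_{i,j}=4(v_{0,0}-v_{0,j}-v_{i,0}+v_{i,j})=(FVF^\top)_{i,j},
\]
as required.
\halmos
\end{Proof}

\section{Consistency and asymptotic normality of the WLS estimator}\label{secest}

We regard $p$, $q$ and $\kappa_2$ as known; in \cite{KP} the normalization is $\kappa_2=1$. Let $\Theta$ be a compact set of admissible parameters and $W=\mathrm{diag}(w_1,\dots,w_K)$ with weights $w_j>0$. We collect the theoretical and empirical variogram ordinates in the column vectors
\[
\Psi(\theta):=\big(\psi_\theta(t^{(j)})\big)_{j=1,\dots,K}\quad\text{and}\quad\Psi_N^*:=\big(\psi_N^*(t^{(j)})\big)_{j=1,\dots,K},
\]
and denote by $\Xi(\theta)$ the Jacobian matrix of $-\Psi$. By Lemma~\ref{lemkernel}, $\Psi$ and $\Xi$ are continuous on $H$. The WLS estimator $\theta_N^*$ is any measurable minimizer over $\Theta$ of
\begin{equation}\label{objective}
\theta\mapsto\big(\Psi_N^*-\Psi(\theta)\big)^\top W\big(\Psi_N^*-\Psi(\theta)\big).
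\end{equation}

Since eigenvalues may be complex, we specify where the estimation error lives. Let $E$ be the real vector space of all $\theta\in\bbr^{q+1}\times\bbc^{dp}$ that satisfy each relation $\lambda_{ik}=\overline{\lambda_{il}}$ (with $k=l$ allowed) which holds at the true parameter $\theta_0$. The eigenvalues of each $A_i$ are distinct at $\theta_0$, so a vector close to $\theta_0$ is admissible if and only if it belongs to $E$. Moreover, $E$ spans $\bbc^{q+1+dp}$ over $\bbc$, because each conjugate pair contributes the directions $(1,1)$ and $(\bi,-\bi)$. Interior points of $\Theta$ are understood relative to $E$, and $\caln(0,\Sigma)$ below is the law of a centered Gaussian vector $Z$ in $E$ with $\bbe[ZZ^\top]=\Sigma$. If all eigenvalues are real, then $E=\bbr^{q+1+dp}$ and both notions are the usual ones.

We can now prove Theorem~4.1 of \cite{KP}.

\begin{Theorem}\label{thmWLS}
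Let $Y$ be a causal CARMA$(p,q)$ random field with parameter $\theta_0\in\Theta$ which satisfies Assumption~\ref{assump}, and suppose that $\Psi$ is injective on $\Theta$. Then
\[
\lim_{N\to\infty}\theta_N^*=\theta_0\quad\text{a.s.}
\]
If $\theta_0$ is an interior point of $\Theta$ and the inverse $B(\theta_0)=(\Xi(\theta_0)^\top W\Xi(\theta_0))^{-1}$ exists, then
\[
N^{d/2}(\theta_N^*-\theta_0)\limd\caln(0,\Sigma),\qquad\Sigma=B(\theta_0)\Xi(\theta_0)^\top WFVF^\top W\Xi(\theta_0)B(\theta_0),
\]
as $N\to\infty$, where $F$ and $V$ are the matrices from Theorem~\ref{thmvario}.
\end{Theorem}

\begin{Proof}
Write $\|x\|_W=(x^\top Wx)^{1/2}$ for $x\in\bbr^K$. The triangle inequality, the minimizing property of $\theta_N^*$ and Theorem~\ref{thmvario} give
\[
\|\Psi(\theta_N^*)-\Psi(\theta_0)\|_W\le2\|\Psi_N^*-\Psi(\theta_0)\|_W\longrightarrow0\quad\text{a.s.}
\]
A continuous injection on a compact set has a continuous inverse, so $\theta_N^*\to\theta_0$ almost surely.

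If $\theta_0$ is an interior point, then almost surely so is $\theta_N^*$ for all large $N$. The derivative of the holomorphic function \eqref{objective} at $\theta_N^*$ then vanishes on $E$, and hence on its complex span. In other words,
\[
\Xi(\theta_N^*)^\top W\big(\Psi_N^*-\Psi(\theta_N^*)\big)=0.
\]
We insert $\Psi(\theta_N^*)=\Psi(\theta_0)-\Xi_N(\theta_N^*-\theta_0)$, where $\Xi_N:=\int_0^1\Xi(\theta_0+x(\theta_N^*-\theta_0))\,\dd x$, and get
\[
\big(\Xi(\theta_N^*)^\top W\Xi_N\big)\,N^{d/2}(\theta_N^*-\theta_0)=-\Xi(\theta_N^*)^\top W\,N^{d/2}\big(\Psi_N^*-\Psi(\theta_0)\big).
\]
Both $\Xi(\theta_N^*)$ and $\Xi_N$ tend to $\Xi(\theta_0)$ almost surely. The matrix on the left is therefore eventually invertible, and its inverse tends to $B(\theta_0)$. By Theorem~\ref{thmvario} and Slutsky's theorem, $N^{d/2}(\theta_N^*-\theta_0)$ converges in distribution to $-B(\theta_0)\Xi(\theta_0)^\top WG$ with $G\sim\caln(0,FVF^\top)$. This vector has the law $\caln(0,\Sigma)$.
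\halmos
\end{Proof}

\begin{Remark}
The two conditions for asymptotic normality spell out what the statement in \cite{KP} presupposes. There, $\theta_0$ is required to lie ``inside'' $\Theta$. This has to mean the interior: on a face of a box, for instance, one coordinate of $\theta_N^*-\theta_0$ has constant sign and cannot have a non-degenerate normal limit. The inverse $B(\theta_0)$ is part of the formula for $\Sigma$ in \cite{KP}, so without it the assertion has no meaning.
\halmos
\end{Remark}

One might hope that the existence of $B(\theta_0)$ follows from the injectivity of $\Psi$. Our closing example, which plays no role in the proof, shows that it does not.

\begin{Example}
Take $d=1$, $(p,q)=(2,0)$, $\Delta=\kappa_2=1$ and the lags $1,2,3,4$. Let $b_0>0$ and $\lambda_{11}=\overline{\lambda_{12}}=-a+\bi\omega$ with $a>0$ and $0<\omega<2\pi$. Then $g_\theta(u)=b_0\ee^{-au}\sin(\omega u)/\omega$ for $u\ge0$, and \eqref{vario} gives
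\[
\psi_\theta(k)=v-v\,\ee^{-ak}\Big(\cos\omega k+\frac a\omega\sin\omega k\Big),\quad k\ge0,\qquad v:=\frac{b_0^2}{2a(a^2+\omega^2)}.
\]
We use $(v,a,\omega)$ as smooth coordinates. At $\omega=\pi$ we have $\partial_\omega\psi_\theta(k)=-(a/\pi)\,\partial_a\psi_\theta(k)$ for all $k\in\bbn$, so $\Xi$ does not have full column rank and $B$ does not exist.

Nevertheless, $\Psi$ is injective on this parameter range. With $z=\ee^{-a+\bi\omega}$, the number $\psi_\theta(k)$ is the $k$th moment of the combination of Dirac measures
\[
v\,\delta_1-\frac v2\Big(1-\frac{\bi a}{\omega}\Big)\delta_z-\frac v2\Big(1+\frac{\bi a}{\omega}\Big)\delta_{\bar z}.
\]
Two such measures have total mass zero and at most five atoms between them. If their moments of orders $1,\dots,4$ agree, they coincide by the invertibility of Vandermonde matrices. Finally, the measure determines the parameter: $v$ is the mass at $1$, and $z$ is either the only other atom or the one whose mass has positive imaginary part.
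\halmos
\end{Example}

\end{document}
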